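# Optimal Leader Sets in Perfect M-ary Trees Beyond Two Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of $k$ noise-free leaders that minimizes the coherence of a noisy consensus network on an unweighted perfect $M$-ary tree with height $h\ge2$ and $n$ nodes. Patterson, Yi, and Zhang solved this problem for $k=2$ and $h\ge4$. We find all optimal sets in binary trees for $3\le k\le 2^{h-3}$, with a closed form for their coherence, and in ternary trees for $k\le 3^{h-1}$. For every $M\ge3$, we find all optimal sets for an explicit family of budgets $k\le M^h$ whose consecutive members differ by at most $M-1$. For each other $k\le M^h$, we give a set whose coherence is within $n/(2k)$ of optimal, and we show that this budget is never the best choice when leaders have a fixed price.

## I. Introduction

In a leader-follower consensus network, some agents hold a reference value, and the rest track it by comparing states with their neighbors. When the followers are disturbed by noise, their total steady-state variance, called the *coherence*, depends on which agents lead. The leader selection problem asks for the $k$ agents that make it smallest.

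We study this problem for noise-free leaders in unweighted perfect $M$-ary trees of height $h$. Patterson, Yi, and Zhang [1] used resistance distances to solve it for $k=2$ and $h\ge4$. Their optimal pair consists of two grandchildren of the root with different parents if $M=2$, two children of the root if $M=3$, and the root and one child if $M\ge4$. Their proof minimizes an explicit function of the two leaders' depths.

In this work, we replace that calculation with exchange arguments, which apply even when $k$ is proportional to the size of the tree. We solve the binary case for all $2\le k\le2^{h-3}$ and the ternary case for all $k\le3^{h-1}$. For $M\ge3$ and $k\le M^h$, we show that optimal leaders occupy at most two adjacent levels. We then locate them exactly, subject to a divisibility condition on part of the range of $k$. When that condition fails, we obtain an additive error below $n/(2k)$, but not the exact optimum.

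The noise-free problem is due to Patterson and Bamieh [2]. It is NP-hard on general graphs [3], [4]. Approximate solutions come from convex relaxation [5], supermodularity [4], [6], and message passing on graphs of bounded treewidth [3]. Exact algorithms are known for $k$ leaders in paths and rings [7] and for one leader in a tree [8]. Fitch and Leonard [9] characterize optimal sets by a joint centrality and solve cases of paths and cycles. To our knowledge, none of these works identifies optimal sets of three or more leaders in perfect trees.

Two of our tools are borrowed. Lemma 1 is the standard rank-one update used in greedy leader selection [4], [5]. Exchanging subtrees is a common technique in extremal problems on trees; see, for example, [10].

Section II states the problem, and Section III develops the electrical tools. Section IV presents the optimal leader sets. Section V compares them with the two-leader solutions, Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

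## II. System Model and Problem Formulation

Let $T$ be the perfect $M$-ary tree with root $o$, height $h\ge2$, unit edge weights, and $n$ nodes. The root has level $0$. We write $T_v$ for the subtree rooted at $v$. If $v$ has level $\ell$, the size of $T_v$ and the total distance from $v$ to the nodes of $T_v$ are
$$N_\ell=\frac{M^{h-\ell+1}-1}{M-1},\qquad D_\ell=\sum_{i=1}^{h-\ell}iM^i .$$
Note that $N_\ell=MN_{\ell+1}+1$.

The nodes of a nonempty set $S$ are leaders and have state $0$. The followers obey $\dot{\mathbf x}_f=-L_{ff}\mathbf x_f+\mathbf d$, where $L_{ff}$ is the Laplacian with the rows and columns of $S$ deleted, and $\mathbf d$ is unit white noise. The coherence is [1], [2]
$$R(S)=\tfrac12\operatorname{tr}L_{ff}^{-1}=\tfrac12\sum_u r(u,S).$$
Here $r(u,S)$ is the resistance distance from $u$ to $S$. It equals $L_{ff}^{-1}(u,u)$ for a follower and $0$ for a leader.

We put $\Omega=2R$ and $R^*(k)=\min_{1\le|S|\le k}R(S)$, and we call a minimizer *optimal*. To *promote* a node is to add it to $S$, and to *demote* it is to remove it. A subtree is *empty* if it contains no leader.

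## III. Resistance Distance in Trees

### A. Branches

Let $v$ and $u$ be adjacent. The *branch* that leaves $v$ and enters $u$ is the component containing $u$ after the edge $vu$ is deleted. It is *downward* if $u$ is a child of $v$ and *upward* otherwise.

Hold $v$ at potential $1$ and the leaders of the branch at potential $0$, and let $\psi$ be the resulting potential. The *conductance* and *mass* of the branch are
$$g=1-\psi(u)\in[0,1],\qquad w=\sum_{x\text{ in the branch}}\psi(x)^2 .$$
They depend only on the leaders inside the branch. If $u$ is a leader, then $(g,w)=(1,0)$. Otherwise, Kirchhoff's law at $u$ gives $\psi(u)=1/(1+C)$ and
$$g=\frac{C}{1+C},\qquad w=\frac{W}{(1+C)^2},\tag{1}$$
where $C$ is the total conductance of the other branches leaving $u$, and $W$ is one plus their total mass.

A branch without leaders has $g=0$ and mass equal to its size. Where a formula calls for the upward branch of the root, we use $(g,w)=(0,0)$.

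**Lemma 1.** *Let $S\neq\emptyset$ and $v\notin S$. Let $\psi$ be the potential that equals $1$ at $v$ and $0$ on $S$. Then*
$$r(x,S)=r(x,S\cup\{v\})+\psi(x)^2r(v,S)\tag{2}$$
*for all $x$. With sums over the branches leaving $v$,*
$$\Omega(S)-\Omega(S\cup\{v\})=\frac{1+\sum w}{\sum g}.\tag{3}$$

*Proof.* Let $G=L_{ff}^{-1}$. Its column $Ge_v$ is the potential produced by a unit current at $v$. Hence $G_{xv}=\psi(x)G_{vv}$ and $G_{vv}=1/\sum g$. Promoting $v$ replaces $G$ by the Schur complement $G-Ge_ve_v^{\mathsf T}G/G_{vv}$. Its diagonal gives (2), and summing gives (3). ∎

Thus, for $k\le n$, an optimal set has exactly $k$ leaders. We use two consequences of (3) throughout.

- **(F1)** If $T_u$ is empty, promoting $u$ lowers $\Omega$ by at least $|T_u|/g\ge|T_u|$, where $g$ is the conductance of the upward branch leaving $u$.
- **(F2)** If the parent of $u$ is a leader and no leader lies strictly below $u$, promoting or demoting $u$ changes $\Omega$ by exactly $|T_u|$.

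### B. Coherence of Two-Level Sets

For a follower $u$, let $C_u$ be the total conductance of its downward branches, and let $W_u$ be one plus their total mass. Suppose all leaders lie on levels $j\ge1$ and $j+1$, with $k'$ of them on level $j+1$. Promoting the followers of levels $0,\dots,j$ from the top down gives
$$\Omega(S)=M^jD_j-k'N_{j+1}+\frac{W_o}{C_o}+\sum_{\substack{u\notin S\\ 1\le\operatorname{lev}(u)\le j}}\frac{W_u}{1+C_u}.\tag{4}$$

One case has a closed form. Suppose a node of level $\ell$ and all its ancestors are followers with $C_u=M-1$. By (2), its resistance distance $\rho_\ell$ satisfies $\rho_0=1/(M-1)$ and $\rho_\ell=1/M+\rho_{\ell-1}/M^2$. Therefore
$$\rho_\ell=\frac{M+M^{-2\ell}}{M^2-1}.\tag{5}$$
If $S$ consists of $M-1$ children of each node of level $j\ge0$, then (1) gives $C_u=M-1$ on levels $0,\dots,j$. In this case
$$\Omega(S)=M^j\big[D_j-(M-1)N_{j+1}+(N_{j+1}+1)\rho_j\big]+\sum_{\ell<j}M^\ell\rho_\ell.\tag{6}$$

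## IV. Leader Selection Analysis

We first locate a leader that is alone in a subtree.

**Lemma 2.** *Let $S$ be optimal, and let $T_z$ contain exactly one leader $x$. If $M\ge3$, then $x=z$. If $M=2$, then $x$ is $z$ or a child of $z$.*

*Proof.* Suppose not. Let $y$ be the parent of $x$, let $N=|T_x|$, and let $(g,w)$ describe the upward branch leaving $y$. Promoting $y$ lowers $\Omega$ by
$$\frac{1+(M-1)N+w}{1+g},$$
and then demoting $x$ raises it by $N$. For $M\ge3$, the first amount is larger because $g\le1$.

For $M=2$, the parent of $y$ is a follower whose other child has an empty subtree of size $2N+1$. So (1) applies with $C\le1$ and $W\ge2N+2$, giving $g\le\frac12$ and $w\ge(N+1)/2$. The first amount is then at least $N+1$. Both cases contradict optimality. ∎

### A. $k$ Noise-Free Leaders in Binary Trees

**Theorem 3.** *Let $M=2$, $h\ge4$, $2\le k\le2^{h-3}$, and $j=\lfloor\log_2k\rfloor$. Start with the nodes of level $j$, and replace any $k-2^j$ of them by their two children. Make one child of each of the resulting $k$ nodes a leader.*

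*Every such set is optimal. Unless $(h,k)=(4,2)$, there are no other optimal sets. Moreover,*
$$R^*(k)=\Big(2-\frac k{2^j}\Big)F(2^j)+\Big(\frac k{2^j}-1\Big)F(2^{j+1}),$$
*where*
$$F(x)=\frac{n+1}{2}\Big(\log_2\frac{n+1}{x}-\frac{13}{6}+\frac1{6x^2}\Big)+\frac{11x}{6}-\frac1{3x}.$$

The theorems of this section are proved in Appendix B.

### B. $k$ Noise-Free Leaders in Ternary Trees

**Theorem 4.** *Let $M=3$ and $1\le k\le3^{h-1}$. A set is optimal if and only if it arises from the following rule, starting with budget $k$ at the root. A node with budget $1$ becomes a leader. A node with a larger budget remains a follower and divides the budget among its children into integer parts that differ by at most one.*

### C. $k$ Noise-Free Leaders in $M$-ary Trees

For $M\ge3$, the leaders are confined to two levels.

**Lemma 5.** *Let $M\ge3$, $0\le j\le h-1$, $M^j<k\le M^{j+1}$, and $N=N_{j+1}$. In an optimal set, every leader has level $j$ or $j+1$. The number $t$ of leader children of any follower of level $j$ satisfies*
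$$t\ge2,\qquad 1+(M-t)N\le(t+1)N.\tag{7}$$

Call a set $Q$ of level-$j$ nodes *evenly spread* if $|Q\cap T_x|$ and $|Q\cap T_y|$ differ by at most one for all siblings $x,y$. There is exactly one such set of each size, up to automorphisms of $T$. Its complement in level $j$ is also evenly spread.

**Lemma 6.** *Let $S$ be optimal, with no leader above level $j\ge1$. Suppose that the downward branches entering level $j$ have only two possible values $(g_1,w_1)$ and $(g_2,w_2)$, where $g_1>g_2$ and $w_1\le w_2$. Then the level-$j$ nodes with the first value are evenly spread.*

These two lemmas are proved in Appendix A.

**Theorem 7.** *Let $M\ge3$ and $2\le k\le M$. If $k\le M/2$, the optimal sets consist of the root and $k-1$ of its children. If $k>M/2$, they consist of $k$ children of the root. In both cases,*
$$R^*(k)=\frac12\Big(D_0-kN_1+\min\Big\{N_1,\frac{1+(M-k)N_1}{k}\Big\}\Big).$$

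**Theorem 8.** *Let $M\ge3$, $1\le j\le h-1$, and $M^j<k\le M^{j+1}$. Put*
$$\tau=\begin{cases}M-1,&j\le h-2,\\ M,&j=h-1,\end{cases}\qquad a=\frac{k-M^j}{\tau-1}.$$

1. *Suppose $a\le M^j$ is an integer. Then $S$ is optimal if and only if, for some evenly spread set $Q$ of $a$ level-$j$ nodes, $S$ consists of $\tau$ children of each node of $Q$ together with the level-$j$ nodes outside $Q$.*

2. *Suppose $j\le h-2$ and $k\ge(M-1)M^j$. Then $S$ is optimal if and only if, for some evenly spread set $Q$ of $k-(M-1)M^j$ level-$j$ nodes, $S$ consists of all children of the nodes of $Q$ and $M-1$ children of each other level-$j$ node.*

3. *In the remaining case, $a<M^j$ is not an integer. Let $\theta=a-\lfloor a\rfloor$, $k_-=M^j+\lfloor a\rfloor(\tau-1)$, and $k_+=k_-+\tau-1$. Then*
$$R^*(k)>(1-\theta)R^*(k_-)+\theta R^*(k_+).\tag{8}$$
*Take an optimal set for $k_-$ and promote $k-k_-$ children of one of its level-$j$ leaders. The coherence of the result exceeds $R^*(k)$ by less than $N_{j+1}/2<n/(2k)$.*

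In parts 1 and 2, $R^*(k)$ is given by (1) and (4). Each level carries at most two kinds of subtree, so the evaluation takes $O(\log k)$ arithmetic operations. In particular, for $M\ge3$ we have $R^*(M^j)=M^jD_j/2$ when $j\le h$, and $2R^*((M-1)M^j)$ is given by (6) when $j\le h-2$.

By (8), a budget from part 3 never minimizes $R^*(k)+\lambda k$, whatever the price $\lambda$ of a leader.

## V. Comparison to the Two-Leader Case

Setting $k=2$ in Theorems 3, 4, and 7 recovers the three tree theorems of [1]. For example,
$$F(2)=\frac{n+1}2\Big(\log_2(n+1)-\frac{25}8\Big)+\frac72 .$$
For $M\ge3$, the assumption $h\ge4$ is relaxed to $h\ge2$. The exception in Theorem 3 is a true tie. When $h=4$, a child of the root and a grandchild on the other side also attain $R^*(2)=67/2$.

The observation in [1] that the optimal positions do not depend on the height persists for larger $k$. It holds throughout Theorems 3, 4, and 7, and in parts 1 and 2 of Theorem 8 once $h\ge j+2$.

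For $M\ge4$, however, the two-leader solution is a poor guide to larger budgets. In part 1 of Theorem 8, no level-$j$ subtree receives two leaders. Each receives either one or at least $M-1$.

## VI. Numerical Example

Take $M=4$, $h=3$, and $k=8$, so that $n=85$, $j=1$, $\tau=3$, and $a=2$. The table lists placements by their four level-1 subtrees. A bullet means that only the top node leads, and a number $t$ means that only $t$ of its children lead. The values come from (4).

| Placement | Coherence |
|---|---|
| $(3,3,\bullet,\bullet)$, given by Theorem 8 | 58.75 |
| $(4,2,\bullet,\bullet)$ | 59.26 |
| $(3,2,2,\bullet)$ | 59.54 |
| $(2,2,2,2)$ | 60.44 |
| Top node and one child in each subtree | 62.13 |

The last row repeats the optimal two-leader pattern in every subtree, and it is the worst of the five.

## VII. Conclusion

We have extended the exact solution of noise-free leader selection in perfect trees from two leaders to budgets proportional to the number of nodes. The exact optimum remains undetermined for binary trees with $k>2^{h-3}$, for $k>M^h$, and for the budgets in part 3 of Theorem 8. In the last case, three kinds of subtree can coexist, so Lemma 6 does not apply.

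## Appendix A: Proofs of Lemmas 5 and 6

We first bound the branches above the leaders.

**Lemma 9.** *Let $M\ge3$, $1\le i\le h$, and $N=N_i$. Suppose no leader lies below level $i$ and every follower of level $i-1$ satisfies (7).*

1. *A downward branch entering a level at most $i-1$ has $g\ge\frac23$ and $w\le N/3$. If $M=3$, then $w<N/3$.*
2. *An upward branch leaving one of the levels $1,\dots,i-1$ has $g\ge\frac47$ and $w\le\frac15+\frac N8<\frac N3$.*

*Proof.* We use induction on the size of the branch. The claims are clear for a branch entering a leader.

A downward branch entering a follower of level $i-1$ has
$$g=\frac t{t+1}\ge\frac23,\qquad w=\frac{1+(M-t)N}{(t+1)^2}\le\frac N3 .$$
If $M=3$, then $w\le(1+N)/9<N/3$.

Any other branch under consideration enters a follower of level at most $i-2$. It continues into $m\ge2$ smaller branches of the listed kinds, at least two of them downward. So $C\ge\frac43+\frac{m-2}2$, and (1) gives $g\ge\frac47$ and
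$$w\le\frac{1+mN/3}{(4/3+m/2)^2}\le\frac15+\frac N8 .$$
The last step uses $(4/3+m/2)^2\ge\max\{5,\,8m/3\}$. If the branch is downward, then $C\ge2M/3\ge2$, so $g\ge\frac23$. ∎

### A. Proof of Lemma 5

If no subtree of level $j+1$ is empty, each contains exactly one leader. By Lemma 2, $S$ is then the whole of level $j+1$, and we are done.

Otherwise, let $T_u$ be an empty subtree of smallest level $i$, so that $1\le i\le j+1$. In this proof we write $N=N_i$, and we show at the end that $i=j+1$. By (F1) and optimality, it is impossible to save one leader at a cost below $N$ while keeping $T_u$ empty.

*No leader lies below level $i$.* Suppose a level-$i$ subtree has two or more leaders. Within it, take a deepest node $v$ such that $T_v$ has $t\ge2$ leaders. By Lemma 2, they lie among $v$ and its children. Promote $v$ if it is a follower, and demote children until $t-1$ leaders remain in $T_v$. By (F2), this costs at most $2N_{i+1}<N$, a contradiction. So each level-$i$ subtree has at most one leader, which is at its top by Lemma 2.

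*Followers of level $i-1$ satisfy (7).* Such a follower has a nonempty subtree, so $t\ge2$ by Lemma 2. Promoting it gains at least $(1+(M-t)N)/(t+1)$, and then demoting one child costs $N$. Optimality gives (7). Hence Lemma 9 applies.

*No leader lies above level $i-1$, and no leader of level $i-1$ has $M$ leader children.* Such a leader would have $m\ge M$ branches, at least three of them downward with $g\ge\frac23$. By (3) and Lemma 9, demoting it costs at most
$$\frac{1+mN/3}{2+(m-3)/2}\le\frac{2(m+3)}{3(m+1)}N\le N .$$
The last inequality is strict if $m\ge4$. If $m=3$, then $M=3$ and every mass is strictly below $N/3$. In both cases the cost is below $N$, a contradiction.

All leaders thus lie in subtrees of level $i-1$, with at most $M$ in each. Hence $M^j<k\le M^i$, and $i=j+1$. ∎

### B. Proof of Lemma 6

Call the level-$j$ nodes with value $(g_1,w_1)$ *marked*. Consider a subtree with $m$ marked nodes, evenly spread within it. If its top is above level $j$, its child subtrees contain $\lfloor(m+b)/M\rfloor$ marked nodes, for $b=0,\dots,M-1$. By induction and (1), the downward branch formed by this subtree has conductance strictly increasing in $m$ and mass nonincreasing in $m$.

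Suppose the marked nodes are not evenly spread. Take a deepest node $v$ having children $x,y$ whose counts satisfy $m_x\ge m_y+2$. Then $v,x,y$ lie above level $j$ and are followers. The marks are evenly spread within $T_x$ and within $T_y$.

Pair the children of $x$ and $y$ by the index $b$. In every pair, the child of $x$ has at least as many marks. In at least two pairs it has strictly more, since consecutive increments of $m$ affect different indices. Exchange the leader patterns of the two subtrees in one such pair. We show that $\Omega$ decreases.

Put $A_x=1+C_x$ and $A_y=1+C_y$, and define
$$\sigma=A_x+A_y,\quad \omega=W_x+W_y,\quad P=A_xA_y,\quad X=W_xA_y+W_yA_x .$$
Let $H$ be two plus the total conductance of the other branches leaving $v$, and let $W_0$ be one plus their total mass. Promoting $v$, $x$, and $y$ in turn gives
$$\begin{aligned}\Omega(S)-\Omega(S\cup\{v,x,y\})&=\frac{W_0+W_x/A_x^2+W_y/A_y^2}{H-1/A_x-1/A_y}+\frac{W_x}{A_x}+\frac{W_y}{A_y}\\&=\frac{W_0P+HX-\omega}{HP-\sigma}.\end{aligned}\tag{9}$$
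Since $HX>\omega$ and $HP>\sigma$, this expression is strictly decreasing in $P$ and increasing in $X$. The exchange preserves $\sigma$, $\omega$, $H$, $W_0$, and $\Omega(S\cup\{v,x,y\})$.

With $\delta=A_x-A_y$ and $\varepsilon=W_y-W_x$, we have
$$4P=\sigma^2-\delta^2,\qquad 2X=\sigma\omega+\delta\varepsilon .$$
Write $\delta=\delta_1+\delta_2$ and $\varepsilon=\varepsilon_1+\varepsilon_2$, where index 1 is the contribution of the exchanged pair and index 2 is that of the other pairs. By the monotonicity above, $\delta_1,\delta_2>0$ and $\varepsilon_1,\varepsilon_2\ge0$.

The exchange reverses the signs of $\delta_1$ and $\varepsilon_1$. So $P$ strictly increases and $X$ does not increase. By (9), $\Omega$ decreases, contradicting optimality. ∎

## Appendix B: Proofs of Theorems 3, 4, 7, and 8

### A. Proof of Theorem 3

Let $S$ be optimal, and let $i\ge1$ be the smallest level of an empty subtree. Put $N=N_i$ and $B=(N+1)/4$. Since $k<2^{h-2}$, we have $i\le h-2$, so $N\ge7$ and $B\ge2$.

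Let $v$ be a deepest node whose subtree contains at least two leaders, and let $d$ be its level. To *collapse* $T_v$ is to make $v$ a leader and demote all leaders below it. This saves at least one leader.

By Lemma 2, each child subtree of $v$ has at most one leader, which is a child or grandchild of $v$. Once $v$ is a leader, demoting a child costs $N_{d+1}$. By (3), demoting a grandchild costs
$$2\Big(N_{d+2}+\frac{1+N_{d+2}}4\Big)<\frac54N_{d+1}.$$
So a collapse costs less than $\frac54N_d$, whatever the leaders outside $T_v$ are.

**Step 1: $d\le i$, and if $d=i$, the parent of every empty level-$i$ subtree is a leader.**

Suppose $d\ge i$, and let $T_u$ be empty of level $i$. It remains empty after the collapse. If $d>i$, the collapse costs less than $N$, while promoting $u$ gains at least $N$.

If $d=i$ and the parent of $u$ is a follower, the upward branch leaving $u$ has $C\le2$ in (1), so $g\le\frac23$. By (F1), promoting $u$ gains at least $\frac32N>\frac54N$. Both cases contradict optimality.

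**Step 2: bounds on branches.** We claim the following.

- Nonempty downward branches entering levels at most $i$ have $g\ge\frac12$ and $w\le B$.
- Upward branches leaving levels $1,\dots,i-1$ have $g\ge\frac13$ and $w\le B$.

A downward branch with one leader has $g\in\{\frac12,1\}$ by Lemma 2. Since $d\le i$, a level-$i$ subtree with several leaders has a leader at its top or exactly one in each child subtree. So $g\ge\frac12$ on level $i$. The potential in a branch is at most $1-g$, so $w\le N/4\le B$ there.

Now proceed toward the root. A branch entering a leader satisfies the bounds. A downward branch entering a follower with two nonempty child subtrees has $C\ge1$ and $w\le(1+2B)/4\le B$.

A follower above level $i$ with an empty child subtree has level $i-1$, and Step 1 then forces $d<i$. Its subtree therefore has a single leader, which is its child by Lemma 2. This gives $(g,w)=(\frac12,B)$.

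For upward branches, proceed from the root. One that enters a follower continues into a nonempty downward branch and possibly another upward branch. Hence $g\ge\frac13$ and
$$w\le\max\Big\{\frac{1+B}{(3/2)^2},\frac{1+2B}{(11/6)^2}\Big\}\le B .$$

**Step 3: no leader $p$ of level at most $i-1$ has a leader below it.**

Suppose one does. If a child subtree of $p$ is empty, promoting that child gains $N$. Demoting $p$ then costs at most $\frac23(1+2B)<N$.

Otherwise, demoting $p$ costs at most
$$\max\{1+2B,\ \tfrac34(1+3B)\}<4B-1=N,$$
and (F1) then recovers at least $N$. Both cases contradict optimality.

**Step 4: $d<i$.**

If $d=i$, Steps 1 and 3 give a leader $p$ of level $i-1$ with two empty child subtrees. Promoting both children and demoting $p$ gains at least $2N-(1+B)/2>\frac54N$. Collapsing $T_v$ then restores the budget at a smaller cost, a contradiction.

All subtrees of level $i-1$ are nonempty, so Step 3 shows that no leader lies above that level. By Steps 3 and 4, each such subtree contains either one leader, or exactly two with one in each child subtree. Call its top node in the first case, and the two children in the second, *anchors*.

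There are $k$ anchors, and the subtree of each contains one leader. The first case occurs at least once, because some level-$i$ subtree is empty. Thus $2^{i-1}\le k<2^i$ and $i-1=j\ge1$. Since $k\le2^{h-3}$, every anchor has level at most $h-3$.

**Step 5: each leader is a child of its anchor.**

By Lemma 2, the alternative is that an anchor $z$ is itself a leader. Let $N'\ge7$ be the size of a child subtree of $z$, and let $(g,w)$ describe the upward branch leaving $z$. Moving the leader to a child changes $\Omega$ by
$$\frac{1+N'+w}{1+g}-N'=\frac{1+w-gN'}{1+g}.\tag{10}$$
The parent of $z$ is a follower by Step 3, so (1) applies.

Suppose $z$ has level at least 2. Then $C\ge\frac56$ by Step 2. The branch entering the sibling of $z$ has mass at most $(N'+1)/4$. This follows from Step 2 if $z$ has level $j$, and from Lemma 2 if $z$ has level $j+1$. The upward branch leaving the parent has mass at most $B\le(N'+1)/2$. Therefore $g\ge\frac5{11}$ and
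$$1+w\le1+\frac{36}{121}\Big(1+\frac{3(N'+1)}4\Big)=\frac{184+27N'}{121}<\frac{5N'}{11}.$$
So (10) is negative.

Suppose $z$ has level 1. Then $j=1$, $N'=N$, $g\ge\frac13$, and
$$1+w\le1+\tfrac49(1+B)=\frac{14+N}9\le\frac N3 .$$
So (10) is negative unless $N=7$, which means $(h,k)=(4,2)$. In that case (10) is nonpositive, and at most two such moves give an optimal set of the stated form.

**Step 6: the coherence.**

In any set of the stated form, (1) gives $C_u=1$ at every anchor and every ancestor of an anchor. By (5), such a node of level $\ell$ has resistance distance $\rho_\ell=(2+4^{-\ell})/3$. The subtree of an anchor of level $\ell$ contributes
$$D_\ell-N_{\ell+1}+(N_{\ell+1}+1)\rho_\ell$$
to $\Omega$, and each proper ancestor of level $\ell$ contributes $\rho_\ell$.

So $\Omega$ is an affine function of the number of replaced level-$j$ nodes, regardless of which are replaced. All the stated sets are therefore optimal.

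When none or all are replaced, $\Omega$ is given by (6) with index $j$ or $j+1$. Substituting $D_j=(h-j-1)2^{h-j+1}+2$ and $N_{j+1}=2^{h-j}-1$ into (6) yields
$$2^{h+1}\Big(h-j-\frac76+\frac{4^{-j}}6\Big)+\frac{11}3\,2^j-\frac23\,2^{-j}=2F(2^j).$$
Linear interpolation gives the formula for $R^*(k)$. ∎

### B. Proof of Theorem 7

By Lemma 5 with $j=0$, an optimal set is one of the two listed. Both arise from the set consisting of the root and $k$ children, which has $\Omega=D_0-kN_1$. Demoting a child costs $N_1$, and demoting the root costs $(1+(M-k)N_1)/k$. Since $N_1\ge2$, the second cost is strictly smaller when $2k>M$ and strictly larger otherwise. ∎

### C. Proof of Theorem 8

Put $N=N_{j+1}$ and
$$\Psi(S)=-\Omega(S)/N-|S|.$$
An optimal set maximizes $\Psi$ among sets of its size.

Call a level-$j$ subtree *closed* if its top is a leader and *open* otherwise. Starting from an optimal set, we modify one such subtree at a time. Each modification preserves the conclusions of Lemma 5, so Lemma 9 applies throughout with $i=j+1$.

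Let $(g,w)$ describe the upward branch leaving the top of the subtree being modified, and put $s=(1+w)/N$. Then
$$\frac47\le g\le1,\qquad \frac1N\le s\le s_0:=\frac18+\frac6{5N}.$$

By (F2), promoting or demoting a child in a closed subtree leaves $\Psi$ unchanged. By (3), turning a closed subtree into an open one with $t$ leader children raises $\Psi$ by
$$\gamma_t=1-\frac{M-t+s}{t+g}.$$
Increasing $t$ by one in an open subtree therefore raises $\Psi$ by
$$q_t=\gamma_{t+1}-\gamma_t=\frac{M+g+s}{(t+g)(t+1+g)}>0 .$$
The quantity $\gamma_t$ increases with $g$ and decreases with $s$. For $t\le M-1$, the quantity $q_t$ decreases with $t$ and $g$ and increases with $s$.

**Claim.** There are constants $0<p_-\le p_+<1/(\tau-1)$ such that, over the whole range of $(g,s)$,
$$p_-\le\frac{\gamma_\tau}{\tau-1}\le p_+,\qquad q_t>p_+\ \ (2\le t<\tau),\qquad q_t<p_-\ \ (\tau\le t<M).\tag{11}$$

Let $p_-$ be the value of $\gamma_\tau/(\tau-1)$ at $(g,s)=(\frac47,s_0)$.

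*Case $j=h-1$.* Here $N=1$, $\tau=M$, and $1\le s\le s_0<M$, so $p_->0$. The values at $(g,s)=(1,1)$ allow $p_+=M/(M^2-1)$ and give
$$q_t\ge\frac{M+2}{M(M+1)}>p_+\qquad(t<M),$$
because $M>2$. The last condition of (11) is vacuous.

*Case $j\le h-2$.* Here $N\ge M+1$ and $\tau=M-1$. The values at $(g,s)=(1,0)$ allow $p_+=\frac{M-1}{M(M-2)}$. The range $2\le t<\tau$ is nonempty only if $M\ge4$, and then
$$q_t\ge\frac{M+1}{M(M-1)}>p_+ .$$

It remains to compare $q_{M-1}$ with $p_-$. We have
$$q_{M-1}=\frac{1+s/(M+g)}{M-1+g},\qquad\frac{\gamma_{M-1}}{M-2}=\frac{1+(g-s)/(M-2)}{M-1+g}.$$
The first is largest, and the second smallest, at $(\frac47,s_0)$. There, the required inequality reads
$$s_0<\frac{2(7M+4)}{7(7M-5)}.$$
For $M=3,4,5,6$, the left side is at most $0.425,\ 0.365,\ 0.325,\ 0.297$, and the right side exceeds $0.44,\ 0.39,\ 0.37,\ 0.35$, respectively. For $M\ge7$, the left side is at most $0.275$ and the right side exceeds $\frac27$. This also shows $p_->0$, and the claim follows.

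**Part 2.** Let $S$ be optimal. Demote all leader children in closed subtrees, which leaves $\Psi$ unchanged. Next, turn every closed subtree, and every open subtree with $t<M-1$, into an open one with $t=M-1$. If this second stage adds $\alpha$ leaders in total, it raises $\Psi$ by at least $\alpha p_-$.

Now restore the size to $k$ by switching subtrees between $t=M-1$ and $t=M$. This is possible because $(M-1)M^j\le k\le M^{j+1}$. It requires either only promotions, which raise $\Psi$, or at most $\alpha$ demotions, each costing less than $p_-$.

If $\alpha>0$, the result is strictly better than $S$. Hence $\alpha=0$, and every subtree of $S$ is open with $t\in\{M-1,M\}$. The two branch values are
$$\Big(\frac M{M+1},\frac1{(M+1)^2}\Big)\quad\text{and}\quad\Big(\frac{M-1}M,\frac{1+N}{M^2}\Big).$$
Lemma 6 shows that $S$ has the stated form. All sets of that form are equivalent under automorphisms, so all are optimal.

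**Parts 1 and 3.** Call a set *pure* if every level-$j$ subtree is either closed with a single leader or open with $t=\tau$.

Turn an optimal $S$ into a pure set $S'$ by promoting $\alpha$ children in open subtrees with $t<\tau$ and demoting the $\beta$ surplus children in the other subtrees. If $S'$ has $a'$ open subtrees, counting leaders gives
$$(a-a')(\tau-1)=\beta-\alpha .$$
Let $p=p_-$ if $a\ge a'$ and $p=p_+$ otherwise. By (11),
$$\Psi(S')\ge\Psi(S)+(\alpha-\beta)p,$$
with strict inequality unless $S$ is pure.

Let $b\in\{\lfloor a\rfloor,\lceil a\rceil\}$, so that $0\le b\le M^j$. Since $a'$ is an integer, we have $b\ge a'$ if $a\ge a'$, and $b\le a'$ otherwise. Opening or closing $|b-a'|$ subtrees produces a pure set $S_b$ with $b$ open subtrees. By (11), $\Psi(S_b)\ge\Psi(S')+(b-a')(\tau-1)p$. Therefore
$$\Psi(S_b)\ge\Psi(S)+(b-a)(\tau-1)p,\tag{12}$$
again strictly unless $S$ is pure.

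If $a$ is an integer, then $|S_a|=k$, and (12) forces $S$ to be pure. Closed subtrees have branch value $(1,0)$, and open ones share a value with $g<1$. Lemma 6 and equivalence under automorphisms prove part 1.

If $a$ is not an integer, $S$ cannot be pure. Average the two strict inequalities (12) with weights $1-\theta$ and $\theta$. With $\Psi^*(m)=-2R^*(m)/N-m$, this gives
$$\Psi^*(k)<(1-\theta)\Psi^*(k_-)+\theta\Psi^*(k_+),\tag{13}$$
which is (8).

The optimal sets for $k_+$ and $k_-$ are pure. This follows from part 1, except when $k_-=M^j$, where it follows from Theorem 7 or from part 2 at level $j-1$. Closing one subtree of an optimal set for $k_+$ shows that
$$\Psi^*(k_+)\le\Psi^*(k_-)+(\tau-1)p_+<\Psi^*(k_-)+1 .$$
By (13), $\Psi^*(k)<\Psi^*(k_-)+1$.

The set described in part 3 exists because $\lfloor a\rfloor<M^j$ and $k-k_-<M$. By (F2), its value of $\Psi$ is $\Psi^*(k_-)$. Its coherence therefore exceeds $R^*(k)$ by less than $N/2$. Finally, $kN\le M^{j+1}N<n$. ∎

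### D. Proof of Theorem 4

The cases $k\le3$ follow from Lemma 2 and Theorem 7. For $3<k\le3^{h-1}$, Theorem 8 applies with $j\le h-2$ and $\tau=2$. Then $a$ is an integer, so part 1 or part 2 holds.

In either part, the numbers of leaders in the level-$j$ subtrees take at most two consecutive values among $1,2,3$. A single leader is at the top of its subtree, and two or three leaders are at distinct children. The set $Q$ is evenly spread exactly when the leader counts of sibling subtrees differ by at most one. These are the sets produced by the stated rule. ∎
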